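\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MAE}{\mathrm{MAE}}
\newcommand{\db}{\bar\partial}
\newcommand{\tz}{\tilde z}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{Data Amplification:\\ The Optimal Trade-off between Amplification and Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-amplifying estimator uses $n$ samples to match the empirical estimator with $nt$ samples on every distribution, up to an additive slack. We determine the smallest possible slack for the class of Lipschitz additive properties, up to absolute constants, jointly in $n$, $t$, and the support size $k$. For squared loss and $2\le t\le\log n$, it is
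\[
\min\left\{\frac{k^{1-1/t}}{n\log k},\ \frac{t^2}{\log^2 n}\Big(\frac{\log n}{n}\Big)^{1/t}\right\}.
\]
A linear estimator attains this slack without knowing $k$. The upper bound extends to the smooth properties of Hao, Orlitsky, Suresh, and Wu, which include Shannon entropy. For unrestricted supports, the best earlier slack was of order $t/\log n$ on this scale, whereas the new one is exponentially small in $(\log n)/t$.
\end{abstract}

\section{Distribution Properties}
Let $p$ be an unknown distribution on a countable alphabet $\cX$. An \emph{additive property} of $p$ is a quantity
\[
f(p)\ed\sum_{x\in\cX}f_x(p_x),
\]
where the functions $f_x:[0,1]\to\mathbb R$ are known. It is \emph{symmetric} if the $f_x$ coincide, and \emph{$1$-Lipschitz} if each $f_x$ is. We consider only distributions for which the sum converges absolutely. Logarithms are natural. Standard examples are the following.
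\begin{description}
\item[Shannon entropy] $f_x(a)=a\log(1/a)$.
\item[$L_1$ distance] to a given distribution $q$, shifted by a constant: $f_x(a)=|a-q_x|-q_x$.
\item[KL divergence] from a given positive $q$ on a finite alphabet: $f_x(a)=a\log(a/q_x)$.
\item[Normalized support coverage] $f_x(a)=(1-e^{-ma})/m$.
\item[Power sum] $f_x(a)=a^\alpha$ with $\alpha\ge1$.
\end{description}

\section{Recent Results}
Under Poisson sampling, an estimator $\hat f$ receives $N\sim\Poi(n)$ independent draws from $p$. The symbol counts $N_x\sim\Poi(np_x)$ are then independent. Write
\[
L_{\hat f}(p,n)\ed\EE\big(\hat f-f(p)\big)^2,\qquad \MAE_{\hat f}(p,n)\ed\EE\big|\hat f-f(p)\big|.
\]
The \emph{empirical estimator} is $f^E\ed\sum_xf_x(N_x/N)$, with $f^E=0$ if $N=0$. For several properties, its worst-case sample complexity is suboptimal by a logarithmic factor~\cite{vv,wy,jvhw,jhw}.

Hao, Orlitsky, Suresh, and Wu~\cite{hosw} showed that a gain is possible on each distribution separately. For every smooth property and $\epsilon\in(0,1/2)$, their estimator satisfies, on alphabets of size $k$,
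\begin{equation}\label{eq:hosw}
L_{\hat f}(p,2n)\le\Big(1+\frac3{\log^\epsilon n}\Big)L_{f^E}\big(p,n\log^{\frac12-\epsilon}n\big)
+C_f\min\Big\{\frac kn\log^\epsilon n+\tilde{\mathcal O}\Big(\frac1n\Big),\frac1{\log^\epsilon n}\Big\}.
\end{equation}
The last term is the \emph{slack}. They asked whether the amplification factor and the slack are optimal.

The strongest general result known to us is due to Hao and Orlitsky~\cite{ho20}, who raised the amplification factor to the optimal order $\log n$. For Lipschitz properties, $t\le\log n$, and $p$ of support size $k$, they proved
\begin{equation}\label{eq:ho}
\MAE_{\hat f}(p,n)\le\MAE_{f^E}(p,nt)+\mathcal O\Big(\min\Big\{\sqrt{\frac t{\log n}},\ \sqrt{\frac kn}+n^{-0.49}\Big\}\Big).
\end{equation}
For entropy, their slack is $\mathcal O(\min\{t/\log n,\ k/n+n^{-0.49}\})$. They also estimated Lipschitz properties with squared loss $\mathcal O(k/(n\log n)+n^{-0.99})$~\cite{ho19}. Hao and Li~\cite{hl} extended amplification to properties of several distributions.

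A related line of work predicts the number of unseen species in an enlarged sample~\cite{osw,hlspecies}. For a fixed enlargement factor $t\ge2$, Polyanskiy and Wu~\cite{pw} showed that the optimal normalized root-mean-square error is $n^{-1/t}$ up to logarithmic factors, and Eriksson~\cite{er} sharpened the upper bound. These results concern particular statistics. Their lower bounds also do not directly bound the slack, for which the empirical estimator must be accurate on the hard instances.

\section{New Results}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $n\ge8$, $t\ge2$, and $2\le k\le\infty$, define
\[
\kappa\ed\min\Big\{k,\ \frac{nt^2}{\log n},\ n\log n\Big\},\qquad
\Delta=\Delta(n,k,t)\ed\frac{\kappa^{1-1/t}}{n\log\kappa}.
\]
For $t\le\log n$, this gives
\[
\Delta\asymp\min\left\{\frac{k^{1-1/t}}{n\log k},\ \frac{t^2}{\log^2 n}\Big(\frac{\log n}{n}\Big)^{1/t}\right\}.
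\]
Section~\ref{sec:smooth} defines smooth properties and their parameters $M_f$ and $\ell_f(\cdot)$. Both parameters are at most $2$ for $1$-Lipschitz properties.

\begin{theorem}\label{thm:up}
Let $f$ be smooth and $2\le t\le\log n$. The estimator $f^*$ of Section~\ref{sec:est} depends only on $f$, $n$, and $t$. For every $k\ge2$, every $p$ of support size at most $k$, and every $\eta\in(0,1]$, it satisfies
\begin{align*}
L_{f^*}(p,n)&\le(1+\eta)\,L_{f^E}(p,nt)+\frac C\eta\Big(M_f^2\,\Delta+\frac{\ell_f^2(1/(nt))}n\Big),\\
\MAE_{f^*}(p,n)&\le\MAE_{f^E}(p,nt)+C\Big(M_f\sqrt\Delta+\frac{\ell_f(1/(nt))}{\sqrt n}\Big),
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

Since $\Delta\gtrsim1/n$, the terms involving $\ell_f$ can be dropped for $1$-Lipschitz properties. The remaining term cannot be improved, even for symmetric properties and known $k$.

\begin{theorem}\label{thm:low}
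There are absolute constants $c,C>0$ such that for all $n,k\ge C$ and $t\ge2$, some symmetric $1$-Lipschitz property $f$ on an alphabet of size $k$ satisfies the following. For every estimator $\hat f$ there is a distribution $p$ with
\[
L_{f^E}(p,nt)\le\frac{C\log\kappa}n
\qquad\text{and}\qquad
L_{\hat f}(p,n)\ge\MAE_{\hat f}(p,n)^2\ge c\,\Delta .
\]
\end{theorem}

\section{Implications}
\paragraph{Smaller slack}
Take $t=\log^{1/2-\epsilon}n$ and $\eta=\log^{-\epsilon}n$, with $n$ large enough that $t\ge2$. Theorem~\ref{thm:up} then replaces the slack $\log^{-\epsilon}n$ in~\eqref{eq:hosw} by $\exp(-\log^{1/2+\epsilon}n)$, using half as many samples. In~\eqref{eq:ho}, it improves both branches. The table lists the orders of the absolute-error slack for $1$-Lipschitz properties.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Regime & Bound~\eqref{eq:ho} & Theorems~\ref{thm:up} and~\ref{thm:low}\\
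\hline
$k=\infty$, $t$ fixed & $1/\sqrt{\log n}$ & $(\log n/n)^{1/(2t)}/\log n$\\
$k=\infty$, $t=\sqrt{\log n}$ & $(\log n)^{-1/4}$ & $e^{-\sqrt{\log n}/2}/\sqrt{\log n}$\\
$k=\infty$, $t=a\log n$, $a\le1$ fixed & $\sqrt a$ & $a\,e^{-1/(2a)}$\\
$k\le n/\log n$ & $\sqrt{k/n}+n^{-0.49}$ & $k^{-1/(2t)}\sqrt{k/(n\log k)}$\\
\hline
\end{tabular}
\end{center}
For entropy, the support-free slack $t/\log n$ of~\cite{ho20} is multiplied by $(\log n/n)^{1/(2t)}$.

\paragraph{More amplification}
Fix a small tolerance $\delta$ for the absolute-error slack, leave the support unrestricted, and let $n$ grow. Bound~\eqref{eq:ho} allows amplification of order $\delta^2\log n$. The two theorems show that the largest possible amplification for the Lipschitz class is of order $\log n/\log(1/\delta)$.

\paragraph{Competitive optimality}
The two squared losses in Theorem~\ref{thm:low} differ by a factor of order at least $\sqrt\kappa/\log^2\kappa$. For large $\kappa$, the slack $\Delta$ therefore remains necessary even if the factor $1+\eta$ is relaxed to $\kappa^{0.49}$.

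\medskip
Section~\ref{sec:smooth} specifies the class of properties, Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:ext} treats $t>\log n$. The proofs are in the appendix.

\section{Smooth Properties}\label{sec:smooth}
We use the two smoothness parameters of~\cite{hosw}. With $a,a'$ ranging over $[0,1]$, they are
\begin{align*}
\ell_f(h)&\ed\sup_x\ \sup_{a\ne a',\ \max\{a,a'\}\ge h}\frac{|f_x(a)-f_x(a')|}{|a-a'|},\\
\omega_f^2(h)&\ed\sup_x\ \sup_{|a-a'|\le2h}\Big|\frac{f_x(a)+f_x(a')}2-f_x\Big(\frac{a+a'}2\Big)\Big|.
\end{align*}
Call $f$ \emph{smooth} if every $f_x$ is continuous with $f_x(0)=0$, and if, for some constant $S_f$ and all $h\in(0,1]$, we have $\ell_f(h)<\infty$ and $\omega_f^2(h)\le S_fh$. Put
\[
M_f\ed S_f+\ell_f(1).
\]
The class in~\cite{hosw} additionally requires $\ell_f(h)\le\mathrm{polylog}(1/h)$. All the examples above are smooth. For entropy, $M_f\le2$ and $\ell_f(h)\le1+\log(1/h)$. Normalized support size, under the usual assumption that nonzero probabilities are at least $1/k$, is covered in its Lipschitz form $\sum_x\min\{p_x,1/k\}$.

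\section{The Estimator $f^*$}\label{sec:est}
As in~\cite{hosw,ho20}, we estimate the mean of the empirical estimator on the larger sample. For complex $z$, let
\[
\poi_z(j)\ed e^{-z}\frac{z^j}{j!},\qquad \cP_t\phi(z)\ed\sum_{j\ge0}\phi(j/t)\,\poi_{tz}(j).
\]
For each symbol, define
\[
\phi_x(\lambda)\ed nf_x(\min\{\lambda/n,1\}),\qquad\Phi_x\ed\cP_t\phi_x .
\]
The mean in question is close to $\frac1n\sum_x\Phi_x(np_x)$. We fix $x$ and drop the subscript.

Every entire function of $\lambda$ has an unbiased estimator based on one $\Poi(\lambda)$ count. Its variance is governed by the growth of the function in the complex plane. Write $z=w^2$ and $w=u+iv$. The function $\Phi(w^2)$ may grow like $e^{2tv^2}$, which is too fast. We therefore truncate it outside a strip around the real axis, and then subtract a correction that makes it entire again. The tools are classical: pseudoanalytic extension~\cite{dyn} and Cauchy kernels with weight factors~\cite{ba}. The particular strip and kernel below are what give the optimal rate.

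\paragraph{Parameters}
Let $B\ed\log n$. Define the following even functions of $\xi\in\mathbb R$:
\[
Q\ed e+\frac n{\xi^2+B},\quad \Lambda\ed\log Q,\quad \sigma\ed2\sqrt\Lambda,\quad b\ed\frac{\sqrt\Lambda}2,\quad Y\ed\frac bt,\quad D\ed Y+\frac1{\sqrt\Lambda}.
\]
A symbol of probability $p_x$ is affected mostly by their values near $\xi=\sqrt{np_x}$. This is why the estimator adapts to $k$.

\paragraph{Truncation}
For $w=u+iv$, let
\[
\tilde w\ed u+i\,\mathrm{sgn}(v)\min\{|v|,Y(u)\},\qquad\tz\ed\tilde w^2,\qquad h\ed|z-\tz|.
\]
The polynomial $W(s)\ed60s^2(1-s)^2(4-7s)$ satisfies $\int_0^1W=1$ and $\int_0^1sW(s)\,ds=0$. Set
\begin{equation}\label{eq:U}
U(w)\ed\int_0^1\big[\Phi(\tz+hs)+(z-\tz)\Phi'(\tz+hs)\big]W(s)\,ds .
\end{equation}
The function $U$ is even and locally Lipschitz, and it equals $\Phi(w^2)$ on the strip $|v|\le Y(u)$.

\paragraph{Correction}
Write a point above the strip as $\zeta=\xi+i(Y+s)$ with $s>0$. With all parameters evaluated at $\xi$, define
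\[
K(w,\zeta)\ed\frac{w^2}{\zeta^2}\cdot\frac{w-i(b+s)}{\xi-i(b-Y)}\cdot J\Big(\frac{w-\zeta}D\Big)\cdot e^{-i\sigma(w-\zeta)},
\qquad J(a)\ed\Big(\frac{e^{ia/8}-1}{ia/8}\Big)^8 .
\]
This kernel is entire in $w$, and $K(\zeta,\zeta)=1$. Its first factor controls rare symbols, and its second removes a logarithmic loss from the variance. The third localizes the kernel, and the fourth trades bias for variance. With $\db=\frac12(\partial_u+i\partial_v)$, let
\[
R(w)\ed\frac1\pi\int_{\mathbb R}\int_0^\infty\db U(\zeta)\,\frac{K(w,\zeta)}{w-\zeta}\,ds\,d\xi,
\qquad
\Psi(w^2)\ed U(w)-R(w)-R(-w).
\]
Lemma~\ref{lem:R} shows that $\Psi=\Psi_x$ is entire and vanishes at $0$. The estimator is
\[
f^*\ed\frac1n\sum_{x\in\cX}g_x(N_x),\qquad
g_x(j)\ed\mathrm{Re}\sum_{l=0}^j\binom jl\Psi_x^{(l)}(0).
\]
It uses no sample splitting, and unseen symbols contribute zero. Given the coefficients $g_x(j)$, which do not depend on the data, it is evaluated in linear time. We do not bound the cost of computing the coefficients.

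\section{Extensions}\label{sec:ext}
For Lipschitz properties, the restriction $t\le\log n$ can be removed. This yields the optimal slack for every amplification factor $t\ge2$.

\begin{Corollary}\label{cor}
For all $t\ge2$ and all $n,k$ above an absolute constant,
\begin{align*}
\sup_f\,\inf_{\hat f}\,\sup_p\,\big[L_{\hat f}(p,n)-2L_{f^E}(p,nt)\big]&\asymp\Delta,\\
\sup_f\,\inf_{\hat f}\,\sup_p\,\big[\MAE_{\hat f}(p,n)-\MAE_{f^E}(p,nt)\big]&\asymp\sqrt\Delta,
\end{align*}
where $f$ ranges over the $1$-Lipschitz properties with $f_x(0)=0$ on an alphabet of size $k$.
\end{Corollary}

\section{Conclusion}
We determined the optimal slack of data amplification for the Lipschitz class, and extended the upper bound to all smooth properties. The lower bound concerns the class, so a particular property may admit a smaller slack. For example, the entropy-specific bound $k/n+n^{-0.49}$ of~\cite{ho20} is smaller than our general bound for some $k$. Finding the optimal slack of individual properties remains open, as does a practical implementation of $f^*$.

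\appendix
\section{Outline}
Appendix~\ref{app:pre} collects preliminary facts. Appendix~\ref{app:ent} bounds the correction $R$. Appendices~\ref{app:bias} and~\ref{app:var} bound the bias and variance for one symbol, and Appendix~\ref{app:main} sums these bounds to prove Theorem~\ref{thm:up}. Appendix~\ref{app:low} proves Theorem~\ref{thm:low} and Corollary~\ref{cor}.

We always write $w=u+iv$. Until Appendix~\ref{app:low}, we assume $2\le t\le B$ and abbreviate
\[
M\ed M_f,\qquad \ell\ed\ell_f\Big(\frac1{nt}\Big),\qquad V(q)\ed\frac{q^{1-1/t}}{\log q},\qquad \cE(z)\ed e^{t(|z|-\mathrm{Re}\,z)}.
\]
Thus $\Delta=V(\kappa)/n$. Since $t\ge2$, for $q,q'\ge2$ with $q\lesssim q'$ we have
\begin{equation}\label{eq:V}
V(q)\lesssim V(q'),\qquad V(q')/q'\lesssim V(q)/q .
\end{equation}
Also, $\sum_j|\poi_{tz}(j)|=\cE(z)$ and $\cE(w^2)=e^{2tv^2}$. The function $\cE$ is convex, equals $1$ on $[0,\infty)$, and satisfies $\cE(z+a)\le\cE(z)$ for $a\ge0$.

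\section{Preliminary Results}\label{app:pre}
\subsection{Unbiased Estimators of Entire Functions}
The following facts are classical. Part (c) is a form of the Charlier expansion, which is used for property estimation in~\cite{jhw}. Let $Z$ be a complex random variable with density $e^{-|z|^2}/\pi$.

\begin{Lemma}\label{lem:unb}
Let $F$ be entire and $g(j)=\sum_{l\le j}\binom jlF^{(l)}(0)$.
\begin{enumerate}
\item[(a)] The sequence $g$ is the unique one with $\cP_1g=F$. The sequence corresponding to $F'$ is $g(j+1)-g(j)$.
\item[(b)] For $j\ge1$, $\ |g(j)|\lesssim\int_{|w|=\sqrt j}e^{-2v^2}|F(w^2)|\,|dw|$.
\item[(c)] For $\lambda>0$, $N\sim\Poi(\lambda)$, and $c\in\mathbb C$, $\ \EE|g(N)-F(\lambda)|^2\le\EE|F(\lambda+\sqrt\lambda Z)-c|^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The number $g(j)$ is the $j$th derivative of $e^zF(z)$ at $0$. Together with $e^zF'=(e^zF)'-e^zF$, this gives (a). Cauchy's formula on $|z|=j$ and the bound $j!\lesssim\sqrt j\,(j/e)^j$ give (b), because $\mathrm{Re}\,w^2=|w|^2-2v^2$.

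For (c), Parseval's identity on circles and $\EE|Z|^{2l}=l!$ show that the right side equals
\[
|F(\lambda)-c|^2+\sum_{l\ge1}\frac{\lambda^l}{l!}|F^{(l)}(\lambda)|^2 .
\]
Assume that it is finite. The Charlier polynomials $c_l=(\partial_\lambda^l\poi_\lambda)/\poi_\lambda$ are orthogonal under $\Poi(\lambda)$, with squared norms $l!/\lambda^l$. Hence $\tilde g=\sum_lF^{(l)}(\lambda)\lambda^lc_l/l!$ converges in $L^2$, and its variance is the displayed series. By Cauchy--Schwarz, $\cP_1\tilde g$ is entire. It has the same derivatives at $\lambda$ as $F$, so $\tilde g=g$ by (a).
\end{proof}

For real $\beta$, define
\[
\Theta_\beta(w)\ed\frac{1+|u|}{1+|w|}\cdot\frac1{(1+|v-\beta|)^2}\le1 .
\]
\begin{Lemma}\label{lem:circ}
For all $\rho>0$ and real $\beta$, $\ \int_{|w|=\rho}\Theta_\beta(w)\,|dw|\lesssim\min\{1,\rho\}$.
\end{Lemma}
\begin{proof}
The integral is at most $2\pi\rho$. For the constant bound, split the numerator $1+|u|$. The first summand contributes at most $2\pi\rho/(1+\rho)$. On the circle, $|u|\,|dw|=\rho\,|dv|$, so the second contributes at most $2\int_{\mathbb R}(1+|v-\beta|)^{-2}dv=4$.
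\end{proof}

\subsection{The Mean of the Empirical Estimator}
The first claim below is the comparison with the modified empirical estimator from~\cite{hosw}.
\begin{Lemma}\label{lem:emp}
With $\Poi(nt)$ samples, $\big|\EE f^E-\frac1n\sum_x\Phi_x(np_x)\big|\le\ell/\sqrt{nt}$. Moreover, $|\Phi_x'|\le\ell$ on $[0,\infty)$.
\end{Lemma}
\begin{proof}
If $N_x\ge1$, then $|f_x(N_x/N)-\phi_x(N_x/t)/n|\le\ell\,\frac{N_x}N\frac{|N-nt|}{nt}$. If $N_x=0$, both terms vanish. Sum over $x$ and take expectations. The second claim follows from $|\phi_x((j+1)/t)-\phi_x(j/t)|\le\ell/t$.
\end{proof}

\begin{Lemma}\label{lem:split}
For every $h>0$, there are entire functions $\Phi_1,\Phi_2$ with $\Phi=\Phi_1+\Phi_2$ and, for all $z\in\mathbb C$,
\[
|\Phi_1(z)|\lesssim Mh\,\cE(z),\qquad|\Phi_2''(z)|\lesssim\frac Mh\,\cE(z).
\]
\end{Lemma}
\begin{proof}
Let $\delta_a^2\phi(\lambda)=\phi(\lambda+2a)-2\phi(\lambda+a)+\phi(\lambda)$. Then $|\delta_a^2\phi|\le4Ma$ on $[0,\infty)$. Indeed, if $\lambda+2a\le n$, this follows from the bound on $\omega_f^2$. Otherwise the three values differ from $\phi(n)$ by at most $0$, $a\ell_f(1)$, and $2a\ell_f(1)$.

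Consider the Steklov mean (see~\cite{dl})
\[
\phi_2(\lambda)=h^{-2}\int_0^h\!\!\int_0^h\big[2\phi(\lambda+a+a')-\phi(\lambda+2a+2a')\big]\,da\,da'.
\]
It satisfies $|\phi-\phi_2|\le4Mh$ and $|\phi_2''|=h^{-2}|2\delta_h^2\phi-\frac14\delta_{2h}^2\phi|\le10M/h$. Take $\Phi_2=\cP_t\phi_2$, and use $\Phi_2''=\cP_t(t^2\delta_{1/t}^2\phi_2)$.
\end{proof}

\subsection{The Parameters}
The definitions give $1\le\Lambda\le B$, $\ 2/\sigma\le D\le2\sqrt\Lambda$, $\ Y\le b/2$, and $|Y'|\le1$.

\begin{Lemma}\label{lem:par}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $A\ge1$ and $\big||\xi|-|\xi'|\big|\lesssim A\sqrt B$. Then $|b(\xi)-b(\xi')|\lesssim A$ and
\[
\frac{Q(\xi)}{Q(\xi')}\lesssim A^2,\qquad\frac{\Lambda(\xi)}{\Lambda(\xi')}\lesssim A,\qquad\frac{D(\xi)}{D(\xi')}\lesssim\sqrt A,\qquad\frac{V(Q(\xi))}{V(Q(\xi'))}\lesssim A^3 .
\]
\item[(b)] Every $\zeta=\xi+i(Y(\xi)+s)$ with $s>0$ satisfies $|\zeta|\gtrsim D(\xi)$.
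\item[(c)] For real $u$, put $\gamma\ed1+|u-\xi|/D(\xi)$. Then
$\displaystyle\int_{\mathbb R}\frac{\gamma^{-2}\,d\xi}{\sqrt{D(\xi)|u-\xi|}}\lesssim1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) We have $\sqrt{\xi'^2+B}\lesssim A\sqrt{\xi^2+B}$, and symmetrically. This gives the bound on $Q$ and $|\Lambda(\xi)-\Lambda(\xi')|\lesssim A$. The other bounds follow because $\Lambda\ge1$.

(b) Always $|\zeta|\ge Y$. If $|\xi|\ge1$, then $|\zeta|\ge\Lambda^{-1/2}$. If $|\xi|<1$, then $\Lambda\gtrsim B\ge t$, so $Y\gtrsim\Lambda^{-1/2}$.

(c) Part (a) applies to $u$ and $\xi$ with $A=\gamma$. Thus $D(\xi)^{-1/2}\lesssim\gamma^{1/4}D(u)^{-1/2}$ and $1+|u-\xi|/D(u)\lesssim\gamma^{3/2}$. After rescaling by $D(u)$, the integral is $\lesssim\int_{\mathbb R}|a|^{-1/2}(1+|a|)^{-1}da$.
\end{proof}

\section{The Correction Term}\label{app:ent}
\begin{Lemma}\label{lem:dbar}
Outside the strip $|v|\le Y(u)$, we have $|\db U(w)|\lesssim M|w|\,e^{2tY(u)^2}$.
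\end{Lemma}
\begin{proof}
Let $\psi$ be one of $W(s)$, $sW(s)$, and $\int_0^saW(a)\,da$. Each vanishes at $0$ and $1$ together with its derivative. Apply Lemma~\ref{lem:split} with $h=|z-\tz|>0$, and integrate the $\Phi_1$ term by parts twice. This gives
\begin{equation}\label{eq:psi}
\Big|h\int_0^1\Phi''(\tz+hs)\psi(s)\,ds\Big|\lesssim M\cE(\tz)=Me^{2tY(u)^2}.
\end{equation}
Differentiating~\eqref{eq:U} and using $\db z=0$, we get
\[
\db U=\db h\int_0^1\Phi'(\tz+hs)\,sW(s)\,ds+(z-\tz)\int_0^1\Phi''(\tz+hs)\,(\db\tz+s\,\db h)W(s)\,ds .
\]
One integration by parts puts the first integral in the form~\eqref{eq:psi}. Finally, $|\db\tz|+|\db h|\lesssim|w|$, since $|\tilde w|\le|w|$ and $|Y'|\le1$.
\end{proof}

In the next lemma, $Q,\Lambda,\sigma,b,Y,D$ are evaluated at $\xi$, and $\gamma$ is as in Lemma~\ref{lem:par}(c). We write $d\ed|v-b|$ and $v_+\ed\max\{v,0\}$.

\begin{Lemma}\label{lem:R}
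The function $\Psi$ is entire, $\Psi(0)=0$, and for all $w$,
\begin{multline}\label{eq:R}
|R(w)|\lesssim M|w|\int_{\mathbb R}\frac{Q^{-1/(2t)}e^{\sigma v_+}}{\sqrt\Lambda}\,
\min\Big\{1,\frac{|w|}D\Big\}\,\frac{1+|u|+d}{|u|+\sqrt\Lambda}\\
\times\sqrt{\frac D{|v-Y|+1/\sigma}}\ \frac{\gamma^{-6}\,d\xi}{\sqrt{D|u-\xi|}} .
\end{multline}
\end{Lemma}
\begin{proof}
Let $\Gamma=1+|w-\zeta|/D\ge\gamma$. We have $|J(a)|\lesssim(1+|a|)^{-8}e^{(-\mathrm{Im}\,a)_+}$, $Y\le D$, and $1/D\le\sigma/2$. Therefore
\[
\Big|J\Big(\frac{w-\zeta}D\Big)e^{-i\sigma(w-\zeta)}\Big|\lesssim\Gamma^{-8}e^{\sigma v_+-\sigma Y-\sigma s/2}.
\]
By Lemma~\ref{lem:par}(b), $b-Y\ge\sqrt\Lambda/4$, and $|u|\le|\xi|+2\Gamma\sqrt\Lambda$,
\[
\frac{|w|}{|\zeta|}\lesssim\Gamma\min\Big\{1,\frac{|w|}D\Big\},\qquad
\Big|\frac{w-i(b+s)}{\xi-i(b-Y)}\Big|\lesssim\Gamma(1+s)\frac{1+|u|+d}{|u|+\sqrt\Lambda}.
\]
Since $e^{2tY^2-\sigma Y}=Q^{-1/(2t)}$, Lemma~\ref{lem:dbar} yields
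\begin{equation}\label{eq:int}
|\db U(\zeta)K(w,\zeta)|\lesssim M|w|\,Q^{-\frac1{2t}}e^{\sigma v_+}\min\Big\{1,\frac{|w|}D\Big\}\frac{1+|u|+d}{|u|+\sqrt\Lambda}\,\Gamma^{-6}(1+s)e^{-\sigma s/2}.
\end{equation}
Now use $|w-\zeta|\ge|u-\xi|^{1/2}|v-Y-s|^{1/2}$ and the following inequality with $a=v-Y$:
\[
\int_0^\infty\frac{(1+s)e^{-\sigma s/2}}{|a-s|^{1/2}}\,ds\lesssim\frac1{\sigma\sqrt{|a|+1/\sigma}}\qquad(\sigma\ge2).
\]
To check it, rescale $s$ by $\sigma$ and treat $|a-s|\le|a|/2$ separately. This proves~\eqref{eq:R}.

For analyticity, restrict $w$ to a disk $|w|<\rho$. By~\eqref{eq:int}, the part of the integral defining $R$ with $|\zeta|>\rho+1$ converges uniformly, so it is holomorphic. In the remaining part, write
\[
\frac{K(w,\zeta)}{w-\zeta}=\frac1{w-\zeta}+\frac{K(w,\zeta)-1}{w-\zeta}.
\]
The second summand is entire in $w$, and $1/(\pi w)$ is the fundamental solution of $\db$. Hence $R$ is continuous, and its distributional derivative $\db R$ equals $\db U$ above the strip and $0$ elsewhere. Since $U$ is even, the function $R(-w)$ plays the same role below the strip. By Weyl's lemma, $U(w)-R(w)-R(-w)$ is entire. It is even and vanishes at $0$, which proves the claims on $\Psi$.
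\end{proof}

\section{Bounding the Bias}\label{app:bias}
\begin{Lemma}\label{lem:bias}
For $r\ge0$,
\[
|\Psi(r^2)-\Phi(r^2)|\lesssim Mr\sqrt{\frac{V(Q(r))}{Q(r)}}\,\min\Big\{1,\frac{tr}{\sqrt{\Lambda(r)}}\Big\}.
\]
\end{Lemma}
\begin{proof}
The left side is $|R(r)+R(-r)|$. Apply~\eqref{eq:R} with $v=0$. Then $d=b$, so both $(1+|u|+d)/(|u|+\sqrt\Lambda)$ and $D/(Y+1/\sigma)$ are bounded. By Lemma~\ref{lem:par}(a) with $A=\gamma$, evaluating $Q^{-1/(2t)}\Lambda^{-1/2}\min\{1,r/D\}$ at $r$ instead of $\xi$ costs a factor $\lesssim\gamma^{3/2}$. Conclude with Lemma~\ref{lem:par}(c) and $D\ge\sqrt\Lambda/(2t)$.
\end{proof}

\section{Bounding the Variance}\label{app:var}
We first bound the growth of $R$ and then apply Lemma~\ref{lem:unb}(c).

\begin{Lemma}\label{lem:grow}
With $\rho=|w|$,
\[
e^{-2v^2}|R(w)|\lesssim M\sqrt{V(Q(\rho))}\ \rho\min\{1,\rho\}\ \Theta_{b(\rho)}(w).
\]
\end{Lemma}
\begin{proof}
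We make three observations about the integrand in~\eqref{eq:R}.

First, $\sigma v_+-2v^2\le\Lambda/2-d^2$. For $v\ge0$, the left side equals $\Lambda/2-2d^2$. For $v<0$, use $d^2\le2v^2+\Lambda/2$.

Second, $D/(|v-Y|+1/\sigma)\lesssim(1+d)^2$. If $d\le b/4$, then $v-Y\ge b/4\gtrsim D$. Otherwise the ratio is at most $\sigma D\lesssim b^2\lesssim d^2$.

Third,
\[
\frac{\min\{1,\rho/D\}}{|u|+\sqrt\Lambda}\lesssim(1+d)\frac{\min\{1,\rho\}}{1+\rho}.
\]
For $\rho\le1$ this follows from $1/D\le\sqrt\Lambda$, and for $\rho>1$ from $\rho\le|u|+b+d$.

Together, these give
\[
e^{-2v^2}|R(w)|\lesssim M\rho\min\{1,\rho\}\frac{1+|u|}{1+\rho}\int_{\mathbb R}\sqrt{V(Q(\xi))}\,(1+d)^3e^{-d^2}\frac{\gamma^{-6}\,d\xi}{\sqrt{D|u-\xi|}}.
\]
Let $A=\gamma(1+d)$. Then $\big||\xi|-\rho\big|\le|u-\xi|+b+d\lesssim A\sqrt B$. Lemma~\ref{lem:par}(a) gives $V(Q(\xi))\lesssim A^3V(Q(\rho))$ and $1+|v-b(\rho)|\lesssim A$. Consequently,
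\[
\sqrt{V(Q(\xi))}\lesssim A^{7/2}\,\frac{\sqrt{V(Q(\rho))}}{(1+|v-b(\rho)|)^2}.
\]
The factor $e^{-d^2}$ absorbs the powers of $1+d$, and Lemma~\ref{lem:par}(c) bounds the remaining integral.
\end{proof}

\begin{Lemma}\label{lem:var}
For $r>0$, $\lambda=r^2$, and $N\sim\Poi(\lambda)$,
\[
\Var\,g_x(N)\lesssim\lambda\big(\ell^2+M^2V(Q(r))\big).
\]
\end{Lemma}
\begin{proof}
Let $z=w^2=\lambda+rZ$, and take $\Phi=\Phi_1+\Phi_2$ from Lemma~\ref{lem:split} at scale $r$. Taking a real part cannot increase a variance. By Lemma~\ref{lem:unb}(c), it therefore suffices to bound $\EE|R(w)+R(-w)|^2$ and $\EE|U(w)-\Phi_2(\lambda)|^2$. We use the identity
\begin{equation}\label{eq:Z}
|Z|^2=\frac{|w^2-r^2|^2}{r^2}=4v^2+\frac{(|w|^2-r^2)^2}{r^2}.
\end{equation}

\emph{The correction.} Change variables from $z$ to $w$ and pass to polar coordinates. By~\eqref{eq:Z} and Lemmas~\ref{lem:grow} and~\ref{lem:circ},
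\begin{align*}
\EE|R(w)+R(-w)|^2
&\lesssim\frac1{r^2}\int_0^\infty\rho^2e^{-(\rho^2-r^2)^2/r^2}\int_{|w|=\rho}e^{-4v^2}|R(w)|^2\,|dw|\,d\rho\\
&\lesssim\frac{M^2}{r^2}\int_0^\infty V(Q(\rho))\,\rho^4\min\{1,\rho\}^3e^{-(\rho^2-r^2)^2/r^2}\,d\rho .
\end{align*}
Substitute $a=(\rho^2-r^2)/r$, so that $2\rho\,d\rho=r\,da$ and $|\rho-r|\le|a|$. Lemma~\ref{lem:par}(a) gives $V(Q(\rho))\lesssim(1+|a|)^3V(Q(r))$. Also $\rho\min\{1,\rho\}\le r(1+|a|)$: for $r\ge1$ use $\rho\le r+|a|$, and for $r<1$ use $\rho^2=r^2+ra$. The last display is thus $\lesssim M^2r^2V(Q(r))$.

\emph{The truncated function.} Let $U[F]$ denote~\eqref{eq:U} with an entire function $F$ in place of $\Phi$. If $F$ is affine, then $U[F](w)=F(z)$. In general, integration by parts gives $|U[F](w)|\lesssim\max_{s\in[0,1]}|F(\tz+hs)|$. Take
\[
F(y)=\Phi(y)-\Phi_2(\lambda)-\Phi_2'(\lambda)(y-\lambda).
\]
Taylor's formula and the convexity of $\cE$ give $|F(y)|\lesssim M\cE(y)\,(r+|y-\lambda|^2/r)$. Comparing $y=\lambda+r$ with $y=\lambda$ and using $|\Phi'|\le\ell$, we obtain $|\Phi_2'(\lambda)|\lesssim\ell+M$. Moreover,
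\[
|\tz-\lambda|=|\tilde w-r|\,|\tilde w+r|\le|w-r|\,|w+r|=r|Z|,
\]
so $h\le2r|Z|$. It follows that
\[
|U(w)-\Phi_2(\lambda)|\lesssim(\ell+M)\,r|Z|+Mr(1+|Z|^2)\,\cE(\tz).
\]
We have $2|v|\le|Z|$ by~\eqref{eq:Z}, and $\big||u|-r\big|\le|w-r|\,|w+r|/r=|Z|$. Hence, by Lemma~\ref{lem:par}(a),
\[
\cE(\tz)^2\le e^{4tY(u)|v|}\le e^{\sqrt{\Lambda(u)}\,|Z|}\le Q(u)^{1/3}e^{3|Z|^2/4}\lesssim Q(r)^{1/3}(1+|Z|)\,e^{3|Z|^2/4}.
\]
Any polynomial in $|Z|$ times $e^{3|Z|^2/4}$ has finite mean, and $1\le Q^{1/3}\lesssim V(Q)$. Thus $\EE|U(w)-\Phi_2(\lambda)|^2\lesssim r^2(\ell^2+M^2V(Q(r)))$.
\end{proof}

\section{Main Results: The Upper Bound}\label{app:main}
Let $Q_x\ed Q(\sqrt{np_x})=e+1/(p_x+B/n)$.

\begin{Lemma}\label{lem:sum}
If $p$ has support size at most $k$, then
\[
\sum_xp_xV(Q_x)\lesssim V(\kappa),\qquad
\sum_x\sqrt{\frac{p_xV(Q_x)}{Q_x}}\,\min\Big\{1,\,t\sqrt{\frac{np_x}{\log Q_x}}\Big\}\lesssim\sqrt{V(\kappa)}.
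\]
\end{Lemma}
\begin{proof}
Let $k_0=\min\{k,n/B\}$. Then $k_0\le\kappa\le t^2k_0$ and $\log\kappa\asymp\log k_0$. By~\eqref{eq:V} and $t^{2/t}\lesssim1$,
\[
V(k_0)\lesssim V(\kappa),\qquad V(k_0)/k_0\lesssim V(\kappa)/\kappa .
\]
If $p_x>1/k_0$, then $1/(2p_x)\le Q_x\le e+k_0$. Such a symbol contributes $\lesssim p_xV(\kappa)$ to the first sum and $\lesssim p_x\sqrt{V(\kappa)}$ to the second.

For the other symbols, $Q_x\ge e+k_0/2$, so $V(Q_x)/Q_x\lesssim V(k_0)/k_0$. The first claim follows from $\sum_xp_xQ_x\le e+k_0$. For the second, it remains to check that
\[
\sum_{x:\,p_x\le1/k_0}\sqrt{p_x}\,\min\Big\{1,\,t\sqrt{\frac{np_x}{\log Q_x}}\Big\}\lesssim\sqrt\kappa .
\]
If $\kappa=k$, this is Cauchy--Schwarz. Otherwise $k_0=n/B$, so $\log Q_x\gtrsim B$ and the sum is $\lesssim t\sqrt{n/B}=\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The variables $g_x(N_x)$ are independent, with means $\mathrm{Re}\,\Psi_x(np_x)$. By Lemmas~\ref{lem:emp}, \ref{lem:bias}, \ref{lem:var}, and~\ref{lem:sum}, their means and variances are absolutely summable, and
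\[
\Big|\EE f^*-\frac1n\sum_x\Phi_x(np_x)\Big|\lesssim M\sqrt\Delta,\qquad\Var\,f^*\lesssim M^2\Delta+\frac{\ell^2}n .
\]
Let $\bar f$ be the mean of $f^E$ with $\Poi(nt)$ samples. Lemma~\ref{lem:emp} now gives
\[
\EE(f^*-\bar f)^2\lesssim M^2\Delta+\ell^2/n .
\]
By Jensen's inequality, $|\bar f-f(p)|\le\MAE_{f^E}(p,nt)\le\sqrt{L_{f^E}(p,nt)}$. The two claims follow from $(a+a')^2\le(1+\eta)a^2+(1+1/\eta)a'^2$ and the triangle inequality.
\end{proof}

\section{Main Results: The Lower Bound}\label{app:low}
We use two priors on independent symbol weights, as in~\cite{wy,pw}. They differ by rapidly oscillating perturbations, a standard device in deconvolution~\cite{fan}. An extra step then removes the bias of the empirical estimator under both priors. In this appendix, $b$, $D$, and $\sigma$ denote numbers, which are chosen anew.

\subsection{An Oscillating Lipschitz Function}
\begin{Lemma}\label{lem:test}
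Let $\tau,\sigma>0$ and $\varepsilon=e^{-\sigma^2/(8\tau)}$. There is an $\mathcal O(1)$-Lipschitz function $\phi_0$ on $[0,\infty)$ such that
\[
|\phi_0(\lambda)|\lesssim\frac{\sqrt\lambda}\sigma,\qquad
|\phi_0(\lambda)-\cP_\tau\phi_0(\lambda)|\lesssim\frac{\sqrt\lambda}{\sigma+\sqrt\tau},\qquad
\cP_\tau\phi_0(r^2)=\varepsilon\,\frac r\sigma\sin(\sigma r)\,q_0(r),
\]
where $q_0(r)\ge1/3$ for all real $r$.
\end{Lemma}
\begin{proof}
Put $s=\sigma/\sqrt\tau$, $\beta=s/4$, and $d=\big||v|-\beta\big|$. Let $q(w)=1-\cos(w/\beta)/\cosh1$ if $\beta\ge1$, and $q=1$ otherwise. On the real axis, $1/3\le q\le2$. We claim that
\begin{equation}\label{eq:q}
|q(w)|+\frac{|q'(w)|}s\lesssim e^d(1+d)^2\,\frac{1+|u|}{1+|w|}.
\end{equation}
Since $1+|w|\le(1+|u|+\beta)(1+d)$, it suffices to bound the left side by a constant times $e^d(1+d)\min\{1,(1+|u|)/\beta\}$. This is immediate for $\beta<1$. For $\beta\ge1$, we have $|q|\lesssim e^d$ and $|q'|\lesssim e^d/\beta$. Integrating $q'$ from the nearer of the zeros $\pm i\beta$ also gives $|q|\lesssim e^d(|u|+d)/\beta$. This proves~\eqref{eq:q}.

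Define an entire function by $F(w^2)=\varepsilon\frac ws\sin(sw)q(w)$. Then
\[
F'(w^2)=\frac\varepsilon2\Big[\Big(\cos sw+\frac{\sin sw}{sw}\Big)q(w)+\frac{\sin sw}s\,q'(w)\Big].
\]
Each of $\cos sw$, $\sin sw$, and $\sin(sw)/(sw)$ has modulus at most $e^{s|v|}$, and $\varepsilon e^{s|v|-2v^2}=e^{-2d^2}$. By~\eqref{eq:q},
\[
e^{-2v^2}\Big(\frac s{|w|}|F(w^2)|+|F'(w^2)|\Big)\lesssim\Theta_\beta(w)+\Theta_{-\beta}(w).
\]
Let $g$ be the sequence with $\cP_1g=F$. Lemmas~\ref{lem:unb} and~\ref{lem:circ} give $|g(j)|\lesssim\sqrt j/s$ and $|g(j+1)-g(j)|\lesssim1$ for $j\ge1$. The same bounds hold at $j=0$, as $g(0)=0$ and $g(1)=\varepsilon q(0)$.

Let $\phi_0$ be the linear interpolation of $\phi_0(j/\tau)=g(j)/\tau$. It is $\mathcal O(1)$-Lipschitz and satisfies the first claim. The third holds with $q_0(r)=q(\sqrt\tau\,r)$, because $\cP_\tau\phi_0(\lambda)=F(\tau\lambda)/\tau$. Finally, $|\phi_0-\cP_\tau\phi_0|$ is $\lesssim\sqrt\lambda/\sigma$ by the first claim and Jensen's inequality, and $\lesssim\sqrt{\lambda/\tau}$ by the Lipschitz bound.
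\end{proof}

\subsection{The Two Priors}
Let $c_0$ be a small absolute constant, and take $n,k$ sufficiently large. Set
\[
m=\lfloor c_0\kappa\rfloor,\qquad n'=n+n^{2/3},\qquad\tau=\frac{nt}{n'}\in[t/2,t],
\]
\[
b=\frac{\sqrt{\log m}}2,\qquad D=\frac{\sqrt{\log m}}\tau+\frac1{\sqrt{\log m}},\qquad\sigma=4b+\frac9D,\qquad\varepsilon=e^{-\sigma^2/(8\tau)}.
\]
Then $2/\sqrt\tau\le D\le2\sqrt{\log m}$ and $b/D\le\tau/2$, so $\sigma^2\le4\log m+57\tau$. Also $m\le c_0n\min\{t^2/B,B\}$ and $1/\tau=(1+n^{-1/3})/t$. These facts give
\begin{equation}\label{eq:par}
\sigma\asymp\sqrt{\log m},\qquad\varepsilon\gtrsim m^{-1/(2t)},\qquad
mD^2\le\frac{2m\log m}{\tau^2}+\frac{2m}{\log m}\le18c_0n .
\end{equation}

\begin{Lemma}\label{lem:prior}
There are a $1$-Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, and probability measures $\pi_+,\pi_-$ on $(0,\infty)$, with the following properties.
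\begin{enumerate}
\item[(a)] Both measures have mean $n'/m$ and variance $\lesssim(n/m)\log m$.
\item[(b)] The $m$-fold products of the mixtures $\int\Poi(\lambda)\,d\pi_\pm(\lambda)$ are within total variation distance $0.4$.
\item[(c)] For both signs, $a_\pm\ed\int\phi\,d\pi_\pm=\int\cP_\tau\phi\,d\pi_\pm$.
\item[(d)] $G\ed\frac m{n'}|a_+-a_-|\gtrsim\sqrt\Delta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Base prior.} Let $X$ have density $\mu(u)=\frac3D(1+|u-r_0|/D)^{-7}$ on $\mathbb R$. Let $I$ be an independent Bernoulli variable of mean $\frac12e^{-2b/D}$, and let $\pi_0$ be the law of $X^2+Ib^2$. Its mean is $r_0^2+\mathcal O(D^2)$, where the second term does not depend on $r_0$. By~\eqref{eq:par}, for small $c_0$ we can choose $r_0\ge D$ with $r_0^2\asymp n/m$ so that this mean equals $n'/m$. The variance is then $\lesssim r_0^2D^2\lesssim(n/m)\log m$.

\emph{Perturbations.} With $\mathrm{sinc}\,a=(\sin a)/a$, let
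\[
H(w)=c_1\frac w{r_0D}\,\mathrm{sinc}^8\Big(\frac{w-r_0}D\Big).
\]
We have $|w|/r_0\le1+|w-r_0|/D$ and $|\mathrm{sinc}\,a|\le2e^{|\mathrm{Im}\,a|}/(1+|a|)$. For a small absolute $c_1>0$, therefore, $|H(u+iv)|\le\frac1{16}e^{8|v|/D}\mu(u)$.

For $\alpha\ge\sigma$, let $\nu_\alpha$ be the image of the signed measure $H(r)\sin(\alpha r)\,dr$ under $r\mapsto r^2$. Then $|\nu_\alpha|\le\pi_0/8$. Write $\sin\alpha r$ in terms of $e^{\pm i\alpha r}$ and move the contours to $\mathrm{Im}\,r=\pm y$. Since $\alpha>8/D$, letting $y\to\infty$ shows that $\int d\nu_\alpha=\int\lambda\,d\nu_\alpha=0$. The same shift and the identity $|\poi_{aw^2}(j)|=e^{2av^2}\poi_{a|w|^2}(j)$ give, for all $a,y>0$,
\begin{equation}\label{eq:shift}
\Big|\int\poi_{a\lambda}(j)\,d\nu_\alpha\Big|\le\frac1{16}\,e^{2ay^2-(\alpha-8/D)y}\ \EE\,\poi_{a(X^2+y^2)}(j).
\end{equation}

Let $\sigma'=A(\sigma+\sqrt\tau)$, where $A\ge2$ is an absolute constant to be chosen. The priors will have the form
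\[
\pi_\pm=\pi_0\pm\nu_\sigma+\theta_\pm\nu',\qquad\nu'=\sum_{l=1}^3e_l\,\nu_{l\sigma'},\qquad|\theta_\pm|\le1,\qquad\sum_le_l^2=1 .
\]

\emph{Proof of (a) and (b).} Every such choice has $\pi_0/2\le\pi_\pm\le3\pi_0/2$, and has the same mass and mean as $\pi_0$. This gives (a). Let $P(j)=\EE\,\poi_{X^2+b^2}(j)$. By~\eqref{eq:shift} with $a=1$ and $y=b$, the Poisson mixtures of $\pi_\pm$ and $\pi_0$ differ at $j$ by at most $\frac14m^{-1/2}e^{-b/D}P(j)$. The mixture of $\pi_0$ is at least $\frac12e^{-2b/D}P(j)$. So each $\chi^2$-divergence from the mixture of $\pi_0$ is at most $1/(8m)$. By tensorization and the triangle inequality, the distance in (b) is at most $\sqrt{e^{1/8}-1}<0.4$.

\emph{Three estimates.} The implied constants below do not depend on $A$. Write $\cD\psi=\psi-\cP_\tau\psi$, and let
\[
T(r)=\sum_{l=1}^3e_l\sin(l\sigma'r),\qquad\phi_1(r^2)=\frac r{\sigma'}\,T(r).
\]
The function $\phi_1$ is $\mathcal O(1)$-Lipschitz, and $|\phi_1(\lambda)|\lesssim\sqrt\lambda/\sigma'$. Choose the unit vector $(e_1,e_2,e_3)$ to solve the two homogeneous linear equations
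\begin{equation}\label{eq:lin}
\int\cD\phi_1\,d\pi_0=\int\cD\phi_1\,d\nu_\sigma=0 .
\end{equation}
Take $\phi_0$ from Lemma~\ref{lem:test}. First, for every signed measure $\nu$ with $|\nu|\le2\pi_0$,
\begin{equation}\label{eq:e1}
\Big|\int\cD\phi_0\,d\nu\Big|\lesssim\frac{r_0}{\sigma+\sqrt\tau}=\frac{Ar_0}{\sigma'} .
\end{equation}
Second, $rH(r)$ is nonnegative, and it is $\gtrsim r_0/D$ on $[r_0,r_0+D]$. This interval contains a full period of $\sin\sigma r$ and of $T$, because $\sigma D\ge9$. Hence
\begin{equation}\label{eq:e2}
\int\cP_\tau\phi_0\,d\nu_\sigma\ge\frac\varepsilon{3\sigma}\int rH(r)\sin^2(\sigma r)\,dr\gtrsim\frac{\varepsilon r_0}\sigma,
\qquad
\int\phi_1\,d\nu'=\frac1{\sigma'}\int rH\,T^2\,dr\gtrsim\frac{r_0}{\sigma'} .
\end{equation}
Third, apply~\eqref{eq:shift} with $a=\tau$ and $y=\sigma'/(8\tau)\lesssim AD\le Ar_0$. Note that $\sigma'-8/D\ge\sigma'/2$ and $\sigma'^2\ge4\sigma^2+A^2\tau$. For every $\psi$ with $|\psi(\lambda)|\le\sqrt\lambda$, we get
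\begin{equation}\label{eq:e3}
\Big|\int\cP_\tau\psi\,d\nu'\Big|\le e^{-\sigma'^2/(32\tau)}\,\EE\sqrt{X^2+y^2}\lesssim Ae^{-A^2/32}\,\varepsilon r_0 .
\end{equation}

\emph{Proof of (c) and (d).} Let $\phi=\phi_1+\delta\phi_0$, where $|\delta|=c_2/A$ and $c_2\le1$ is a small absolute constant. Choose the sign of $\delta$ so that
\[
\Big|\int\cP_\tau\phi\,d\nu_\sigma\Big|\ge|\delta|\int\cP_\tau\phi_0\,d\nu_\sigma .
\]
By~\eqref{eq:lin}--\eqref{eq:e3}, there are absolute constants $c,C>0$ with
\[
\Big|\int\cD\phi\,d(\pi_0\pm\nu_\sigma)\Big|\le Cc_2\frac{r_0}{\sigma'},\qquad
\int\cD\phi\,d\nu'\ge\big(c-CAe^{-A^2/32}-Cc_2\big)\frac{r_0}{\sigma'} .
\]
For small $c_2$ and large $A$, the second quantity exceeds the first. We can therefore choose $\theta_\pm\in[-1,1]$ with $\int\cD\phi\,d\pi_\pm=0$, which is (c).

Since $|\phi(\lambda)|\lesssim\sqrt\lambda/\sigma$, estimates~\eqref{eq:e2} and~\eqref{eq:e3} give
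\[
|a_+-a_-|\ge2\Big|\int\cP_\tau\phi\,d\nu_\sigma\Big|-2\Big|\int\cP_\tau\phi\,d\nu'\Big|
\ge\Big(\frac{cc_2}A-CAe^{-A^2/32}\Big)\frac{\varepsilon r_0}\sigma .
\]
Fix $A$ large enough that the bracket is positive as well. By~\eqref{eq:par}, $G^2\gtrsim m^{1-1/t}/(n\log m)\gtrsim\Delta$. Dividing $\phi$ by an absolute constant makes it $1$-Lipschitz and preserves (c) and (d).
\end{proof}

\subsection{From Priors to Distributions}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $\phi$ and $\pi_\pm$ from Lemma~\ref{lem:prior}, and let $f_x(a)=\phi(n'a)/n'$ for all $x$. For either sign, draw $\lambda_1,\dots,\lambda_m$ independently from $\pi_\pm$. Put $\Sigma=\sum_x\lambda_x$, and let $p_x=\lambda_x/\Sigma$ on $m$ fixed symbols.

By Lemma~\ref{lem:prior}(a), the quantity $\sum_x|n'p_x-\lambda_x|=|\Sigma-n'|$ has second moment $\lesssim n\log m$. Both $\phi$ and $\cP_\tau\phi$ are $1$-Lipschitz, so $\sum_x\phi(\lambda_x)$ and $\sum_x\cP_\tau\phi(\lambda_x)$ have variance $\lesssim n\log m$. By part (c), both have mean $ma_\pm$. Chebyshev's inequality shows that, with probability at least $0.9$,
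\begin{equation}\label{eq:good}
\Sigma\ge n+\frac{n^{2/3}}2,\qquad
\Big|f(p)-\frac{ma_\pm}{n'}\Big|+\Big|\frac1{n'}\sum_x\cP_\tau\phi(n'p_x)-\frac{ma_\pm}{n'}\Big|\le C\sqrt{\frac{\log m}n}.
\end{equation}
The last bound is below $G/4$ for large $m$, since $G^2\gtrsim\sqrt m/(n\log m)$. Call $p$ \emph{good} if it arises from weights satisfying~\eqref{eq:good} for one of the signs.

\emph{The empirical estimator is accurate on good distributions.} With $N\sim\Poi(nt)$ samples, $f^E$ differs from $\frac1{n'}\sum_x\phi(N_x/\tau)$ by at most $|N-nt|/(nt)$. As $nt=n'\tau$, the latter statistic has mean $\frac1{n'}\sum_x\cP_\tau\phi(n'p_x)$ and variance at most $1/(nt)$. So $L_{f^E}(p,nt)\lesssim(\log\kappa)/n$ for every good $p$.

\emph{No estimator with $\Poi(n)$ samples is accurate on all of them.} Suppose that $\Pr(|\hat f-f(p)|>G/4)\le0.1$ for every good $p$. We construct a test for the sign from independent counts $N_x\sim\Poi(\lambda_x)$. Given the weights, these observations in random order form a $\Poi(\Sigma)$-size sample from $p$. Draw an independent $N'\sim\Poi(n)$ and apply $\hat f$ to the first $N'$ observations. Output the sign whose value $ma_\pm/n'$ is nearer to the result. If there are fewer than $N'$ observations, output either sign.

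On~\eqref{eq:good}, there are too few observations with probability at most $0.05$ for large $n$. Under each prior, the test therefore errs with probability at most $0.1+0.05+0.1=0.25$. But by Lemma~\ref{lem:prior}(b), the two error probabilities sum to at least $0.6$. This contradiction shows that some good $p$ has $\MAE_{\hat f}(p,n)\ge G/40\gtrsim\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds follow from Theorem~\ref{thm:low}, since $n\Delta\ge\sqrt\kappa/\log\kappa$. For $t\le B$, the upper bounds follow from Theorem~\ref{thm:up}.

Let $t>B$. Then $\kappa=\min\{k,nB\}$ and $\Delta(n,k,t)\asymp\Delta(n,k,B)\gtrsim\kappa/(nB)$. With $\Poi(nB)$ samples, a $1$-Lipschitz property satisfies
\[
|f^E-f(p)|\le2\min\Big\{1,\ \sum_x\Big|\frac{N_x}{nB}-p_x\Big|\Big\}.
\]
By Cauchy--Schwarz, $L_{f^E}(p,nB)\le4\kappa/(nB)$. Theorem~\ref{thm:up} with amplification factor $B$ now gives $L_{f^*}(p,n)\lesssim\Delta(n,k,t)$, which implies both upper bounds.
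\end{proof}

\end{document}
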